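# The Price of Consistency in Sequential Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential decision maker is $(\gamma,K)$-consistent if individuals who arrive at most $K$ rounds apart receive outcomes that differ by at most their distance plus $\gamma$. Heidari and Krause [2018] showed that, for real-valued outcomes and $\eta$-fair hypotheses, consistency delays PAC learning by at most $K/(\gamma-\eta)$ rounds. We show that the exact worst-case delay is $K(\lceil 1/(2\gamma)\rceil-1)$ for every $\eta\le\gamma$. We then treat the multi-class problem that they left open, in which outcomes are distributions compared by a norm. For $\eta<\gamma$ we achieve a delay of $\frac K\gamma\ln\frac{e\gamma}{\gamma-\eta}$ under both $L_\infty$ and total variation. Under $L_\infty$ there is a sharp threshold. With at most four classes the delay is $O(K/\gamma)$ for all $\eta\le\gamma$. With five or more, the logarithm is necessary for large $K$, and at $\eta=\gamma$ the delay is exponential in $K$.

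## 1 Introduction

Lenders, employers and courts increasingly rely on models that are retrained as data accumulate. Even if every version of a model treats similar people similarly, an update can give very different outcomes to two similar people who arrive days apart. Heidari and Krause [2018] ruled this out by requiring *consistency* within every window of $K$ rounds, up to a tolerance $\gamma$. They asked how much longer a consistent learner needs before it can follow an accurate hypothesis.

Their main theorem bounds this delay by $K/\gamma$ when labels are real and all hypotheses are exactly fair. If hypotheses are fair only up to an additive $\eta$, their bound becomes $K/(\gamma-\eta)$. It gives nothing in the natural case $\eta=\gamma$, where the models are held to the same standard as the decisions. They also propose comparing multi-class predictions by a metric such as $L_\infty$, and leave its analysis open.

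In this work, we determine the worst-case delay in these settings. Below, $M$ is the number of classes, and the multi-class lower bounds are for small $\gamma$ and sufficiently large $K$.

| Outcomes | Previous bound | This work, $\eta<\gamma$ | This work, $\eta=\gamma$ |
|---|---|---|---|
| $[0,1]$ | $K/(\gamma-\eta)$ | exactly $K(\lceil\frac1{2\gamma}\rceil-1)$ | the same |
| $L_\infty$, $M\le4$ | none | $\Theta(K/\gamma)$ | the same |
| $L_\infty$, fixed $M\ge5$ | none | $\Theta(\frac K\gamma\ln\frac{e\gamma}{\gamma-\eta})$ | $e^{\Theta(K)}$ for fixed $\gamma$ |
| Total variation, $M\ge14$ | none | $\Theta(\frac K\gamma\ln\frac{e\gamma}{\gamma-\eta})$ | $e^{\Theta(K)}$ for fixed $\gamma,M$ |

### 1.1 Related Work

Consistency is a temporal form of the individual fairness of Dwork et al. [2012]. The closest work is [Heidari and Krause, 2018], whose model we adopt. Our real-valued algorithm is their *Consistently Follow The Leader* (CFTL), with a different initialization and a new analysis. To our knowledge, their sample complexity bound has not been improved since.

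Later studies change the constraint or the objective. Gupta and Kamble [2021] bound regret under a one-sided comparison with all past decisions. Bechavod et al. [2020] allow some violations of an unknown metric. Cohen et al. [2025] keep prices stable across groups and over time. Hosseini et al. [2026] bound regret for linear bandits with sliding-window constraints in terms of a transition diameter between actions. We bound an analogous transition time between predictors, which must remain valid for every incoming context.

We also borrow three ideas from outside fairness. Lipschitz envelopes are due to McShane [1934]. The schedule in Theorem 2 resembles the radial strategy in the lion-and-man game, which also gives a logarithmic bound [Alonso *et al.*, 1992]. Our lower bounds use metric analogues of frozen graph homomorphisms [Brightwell and Winkler, 2000].

## 2 Model and Preliminaries

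Contexts lie in a metric space $(\mathcal X,d)$, and predictions lie in a convex subset $\mathcal Y$ of a normed space. The main cases are $[0,1]$ and the simplex $\Delta_M$ of distributions on $M$ classes, with the $L_\infty$ norm or the total variation norm $\frac12\|\cdot\|_1$. We write $\mathbf e_i$ for basis vectors and $\mathbf 1$ for the all-ones vector.

In round $t=0,1,\dots$ the learner sees $x_t$, predicts $\bar y_t\in\mathcal Y$, and then sees the true label $y_t$. The pairs $(x_t,y_t)$ are i.i.d. A hypothesis in $\mathcal H$ is *$\epsilon$-optimal* if its expected loss is within $\epsilon$ of the best in $\mathcal H$. Fix $\gamma\in(0,1]$ and an integer $K\ge1$.

**Definition 1 (CS-learning)** *A consistent sequential (CS) learner guarantees $\|\bar y_s-\bar y_t\|\le d(x_s,x_t)+\gamma$ whenever $|s-t|\le K$. It has sample complexity $n$ if, for every distribution, with probability at least $1-\delta$ it finds an $\epsilon$-optimal $h^*\in\mathcal H$ from the first $n$ examples and outputs $\bar y_t=h^*(x_t)$ for all $t\ge n$.*

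**Assumption 1** *For some $\eta\in[0,\gamma]$, each $h\in\mathcal H$ is $\eta$-fair, meaning that $\|h(x)-h(x')\|\le d(x,x')+\eta$ for all $x,x'$.*

We write $\sigma=\gamma-\eta$. We are given a black-box PAC learner that returns an $\epsilon$-optimal $h^*\in\mathcal H$ with probability at least $1-\delta$ from $N=\mathcal N(\epsilon,\delta)\ge1$ examples. In the realizable setting, both guarantees are required only for realizable distributions.

CFTL outputs the consistent label closest to the current prediction. With several classes, a consistent history need not admit any next label.

**Example 1** *Let $K\ge3$ and $\gamma<1/3$. Give the labels $\mathbf e_1,\mathbf e_2,\mathbf e_3$ to three contexts at mutual distance $1-\gamma$. This is consistent in either norm. A fourth context at distance $(1-\gamma)/2$ from all three needs probability at least $(1-\gamma)/2>1/3$ on each class, which is impossible.*

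We avoid such dead ends by moving between whole predictors.

**Definition 2 (Ramps)** *Maps $f,g:\mathcal X\to\mathcal Y$ are compatible if $\|f(x)-g(x')\|\le d(x,x')+\gamma$ for all $x,x'$. A ramp of length $J$ is a sequence $f_0,\dots,f_J$ of $\gamma$-fair maps in which consecutive maps are compatible.*

**Proposition 1** *If a fixed $f_0$ is joined to every $h\in\mathcal H$ by a ramp of length at most $J$, where $J\ge1$, then the CS sample complexity is at most $N+K(J-1)$.*

**Proof** Use $f_0$ for $N$ rounds and compute $h^*$. Use each intermediate map of its ramp for $K$ rounds, and then use $h^*$. Rounds at most $K$ apart use equal or consecutive maps. ∎

## 3 Algorithms

We begin with real labels. Let
$$r=\tfrac12\sup_{x}\sup_{h,h'\in\mathcal H}|h(x)-h'(x)|,\qquad \bar r=\min\{\tfrac12,\;r+\eta\},$$
and assume $r>0$. The earlier analysis pays for $\eta$ in every window. We trace an erroneous label back to the training period and pay for $\eta$ at most once.

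**Theorem 1** *Let $\mathcal Y=[0,1]$ and $\eta\le\gamma$. The CS sample complexity is at most*
$$N+K(\lceil \bar r/\gamma\rceil-1)\;<\;N+\frac K{2\gamma}.$$
*Conversely, for every class $\mathcal H$, under absolute loss with $\epsilon<r$ and $\delta<1/2$, it is at least $1+K(\lceil (r-\epsilon)/\gamma\rceil-1)$, even in the realizable setting.*

**Proof** If $\bar r=1/2$, let $f_0\equiv1/2$. Otherwise let $f_0=\frac12(\sup_{h}h+\inf_{h}h)$. Suprema, infima and averages preserve $\eta$-fairness, so $f_0$ is $\eta$-fair. In both cases,
$$|f_0(x)-h(x')|\le d(x,x')+\bar r\qquad\text{for all }h\in\mathcal H\text{ and }x,x'.\tag{1}$$
Use $f_0$ for $N$ rounds and compute $h^*$. For $t\ge N$, let $\bar y_t$ be the projection of $h^*(x_t)$ onto
$$\Big[\max_s\big(\bar y_s-d(x_s,x_t)-\gamma\big),\ \min_s\big(\bar y_s+d(x_s,x_t)+\gamma\big)\Big],$$
where $s$ ranges over the preceding $K$ rounds. The interval is nonempty by consistency of those rounds and the triangle inequality. Its left end is at most $1$ and its right end is at least $0$. Hence $\bar y_t\in[0,1]$, and consistency is maintained.

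Call round $t$ *high* if $\bar y_t>h^*(x_t)$. If $t\ge N$ is high, then $\bar y_t=\bar y_s-d(x_s,x_t)-\gamma$ for some $s\in[t-K,t-1]$. Round $s$ is also high, because
$$\bar y_s>h^*(x_t)+d(x_s,x_t)+\gamma\ge h^*(x_s).$$
Repeat until, after $j$ steps, a round $s<N$ is reached. Adding the $j$ equalities and using the triangle inequality gives
$$f_0(x_s)\ge\bar y_t+d(x_s,x_t)+j\gamma>h^*(x_t)+d(x_s,x_t)+j\gamma .$$
By (1), $j\gamma<\bar r$. Thus $t\le N-1+K(\lceil\bar r/\gamma\rceil-1)$. Rounds with $\bar y_t<h^*(x_t)$ are symmetric, which proves the upper bound.

For the converse, let $j=\lceil(r-\epsilon)/\gamma\rceil-1$. Choose $x,h,h'$ with $|h(x)-h'(x)|>2(j\gamma+\epsilon)$, and let every context be $x$. For one of the two values $y\in\{h(x),h'(x)\}$, we have $|\bar y_0-y|>j\gamma+\epsilon$ with probability at least $1/2$. Make $y$ the true label. Consistency gives $|\bar y_{jK}-\bar y_0|\le j\gamma$, so on this event round $jK$ follows no $\epsilon$-optimal hypothesis. ∎

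For the two constant hypotheses $0$ and $1$ in the realizable setting, $N=1$ and $r=1/2$, so the two bounds coincide for small $\epsilon$. Heidari and Krause [2018] state that this example forces a delay of $K/\gamma$. Their argument takes the first prediction to be $0$ or $1$, whereas the model also permits $1/2$.

Next we allow any norm. The learner expands from a constant towards $h^*$, using the slack that a shrunken copy of $h^*$ provides.

**Theorem 2** *Suppose that $\mathcal Y$ lies within distance $R$ of a point $c\in\mathcal Y$, and that $\eta<\gamma$. The CS sample complexity is at most*
$$N+\frac{KR}{\gamma}\ln\frac{e\gamma}{\gamma-\eta}.$$
*For $\Delta_M$ under either norm, one can take $R=1$.*

**Proof** Set $\lambda_0=0$, $\lambda_{j+1}=\min\{1,\lambda_j+(\gamma-\eta\lambda_j)/R\}$ and $f_j=c+\lambda_j(h^*-c)$. Each $f_j$ is $\eta$-fair, and
$$\|f_{j+1}(x)-f_j(x')\|\le\lambda_j\big(d(x,x')+\eta\big)+(\lambda_{j+1}-\lambda_j)R\le d(x,x')+\gamma .$$
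By Proposition 1, it suffices to bound every $j\ge1$ with $\lambda_j<1$. If such a $j$ exists, then $\gamma<R$. For $\eta=0$ we get $j<R/\gamma$. For $\eta>0$ the recurrence gives $\sigma<\gamma-\eta\lambda_j=\gamma(1-\eta/R)^j$. Therefore
$$j<\frac R\eta\ln\frac\gamma\sigma=\frac R\gamma\Big(1+\frac\sigma\eta\Big)\ln\frac\gamma\sigma\le\frac R\gamma\Big(\ln\frac\gamma\sigma+1\Big),$$
where we used $\ln(\gamma/\sigma)\le\eta/\sigma$. ∎

With few classes, the logarithm can be removed.

**Theorem 3** *Let $\mathcal Y=\Delta_M$ under $L_\infty$, with $2\le M\le4$. For every $\eta\le\gamma$, the CS sample complexity is at most $N+5K\lceil1/\gamma\rceil$.*

**Proof** An *envelope* is a map $l:\mathcal X\to[0,\infty)^M$ whose coordinates are 1-Lipschitz and satisfy $1-M\gamma\le\sum_kl_k\le1$. A *selection* of $l$ is a map $f:\mathcal X\to\Delta_M$ with $l\le f\le l+\gamma\mathbf 1$. Any two selections of an envelope, equal or not, are compatible. The hypothesis $h^*$ is a selection of the envelope $l_k(x)=\inf_{x'}\{h^*_k(x')+d(x,x')\}$.

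Suppose that an envelope satisfies $l_i-l_j\le\tau+\gamma$ everywhere, with $\tau\ge0$. Put $s_0=1-M\gamma/2$ and $q=\frac12(s_0-\tau-\sum_{k\ne i,j}l_k)$. Since $M\le4$, the function $q$ is 1-Lipschitz. Define $l'$ by changing two coordinates:
$$l'_i=\min\{l_i,\max\{l_j,q\}+\tau\},\qquad l'_j=\max\{l_j,\min\{l_i-\tau,q\}\}.$$
Both are nonnegative and 1-Lipschitz. Where $l_i-l_j\le\tau$, nothing changes. Elsewhere $l'_i-l'_j=\tau$, so the nonnegative changes $\mu^-=l_i-l'_i$ and $\mu^+=l'_j-l_j$ sum to at most $\gamma$. We claim that
$$\sum_k\max\{l_k,l'_k\}\le1\le\sum_k\big(\min\{l_k,l'_k\}+\gamma\big).\tag{2}$$

- The left inequality is clear if $\mu^+=0$. Otherwise $l'_j\le q$, so $\sum_k l'_k\le s_0$, and the left side is at most $s_0+\mu^-\le1$.
- The right inequality is clear if $\mu^-=0$. Otherwise $l'_i\ge q+\tau$, so $\sum_k l'_k\ge s_0$, and the right side is at least $s_0-\mu^++M\gamma\ge1$.

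By (2), $l'$ is an envelope. Also $\max\{l,l'\}\le\min\{l,l'\}+\gamma\mathbf 1$, and the segment between these vectors contains a point with coordinate sum $1$. Thus $l$ and $l'$ have a common selection.

Let $m=\lceil1/\gamma\rceil$. A *pass* on $(i,j)$ applies this step with $\tau=(m-1)\gamma,\dots,\gamma,0$. Passes on $(i,j)$ and then $(j,i)$ make the two coordinates equal. Equalize coordinates $1,2$ if $M\ge3$, and coordinates $3,4$ if $M=4$. The common selections form a ramp of length at most $4m+1$ from $h^*$ to the selection $f=l+\frac1M(1-\sum_kl_k)\mathbf 1$ of the final envelope.

Now $f(x)=\mathbf 1/M+s(x)v$ for a fixed unit vector $v$ and a $\gamma$-fair function $s$ with $|s|\le1$. Clip $s$ to $[-j\gamma,j\gamma]$ for $j=m,\dots,0$. Two numbers $s,s'$ clipped at equal or consecutive levels differ by at most $\max\{|s-s'|,\gamma\}$. This extends the ramp by $m$ steps to the constant $\mathbf 1/M$. Reverse the ramp and apply Proposition 1. ∎

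The order $K/\gamma$ is optimal for small $\gamma$, by the converse argument of Theorem 1 applied to the constants $\mathbf e_1,\mathbf e_2$. For other compact outcome sets, learning is still possible at $\eta=\gamma$.

**Proposition 2** *Let $\eta\le\gamma$, let $R$ be as in Theorem 2, and suppose that $m$ balls of radius $\gamma$ centered in $\mathcal Y$ cover $\mathcal Y$. With $T=\lceil m^K\ln(2/\delta)\rceil$, the CS sample complexity is at most $\mathcal N(\epsilon,\delta/2)+mK(T+\lceil2R/\gamma\rceil+1)$.*

**Proof** Output a constant while learning $h^*$. Then visit each center $z$ in turn. Move the constant to $z$ in $\lceil2R/\gamma\rceil$ equal steps, holding each for $K$ rounds. For the next $T$ blocks of $K$ rounds, output $h^*(x_t)$ if it is within $\gamma$ of $z$, and output $z$ otherwise. As soon as a whole block is labeled by $h^*$, follow $h^*$ forever. If none is, output $z$ for $K$ rounds and go to the next center, or stay at $z$ if it was the last.

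These labels are consistent. Given $h^*$, some ball contains $h^*(x)$ with probability at least $1/m$. Its $T$ blocks all fail with probability at most $(1-m^{-K})^T\le\delta/2$. ∎

## 4 Lower Bounds

In this section, true labels are classes and the loss of $z\in\Delta_M$ on class $y$ is $1-z_y$. Our classes contain two hypotheses, so $N=O(\epsilon^{-2}\ln(2/\delta))$ whatever the values of $K$, $\gamma$ and $\eta$.

**Theorem 4** *Consider $L_\infty$ with $M\ge5$ and put $\nu=M-2$, or total variation with $M\ge14$ and put $\nu=3$. There are constants $c_0,c_1>0$, depending only on $M$ in the first case and absolute in the second, with the following property. For $\gamma,\epsilon\le c_0$, $\delta\le1/4$ and $\eta\in[0,\gamma]$, there is a class of two $\eta$-fair hypotheses whose CS sample complexity is at least*

- *$c_0\frac K\gamma\ln\frac{e\gamma}{\gamma-\eta}$, if $\eta<\gamma$ and $K\ge c_1\gamma^{-\nu}\ln\big(\frac1\gamma\ln\frac{e\gamma}{\gamma-\eta}\big)$;*
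- *$e^{c_0K}$, if $\eta=\gamma$ and $K\ge c_1$.*

The proof uses instances in which a few averages control all deviations from the target, and these averages can change only slowly.

**Lemma 1** *In each setting there are constants $C\ge1$, $\rho>0$ and $0<\kappa\le\rho/e$, with the same dependence on $M$, such that the following holds. For every positive integer $L\le\kappa/\gamma$ there exist*

- *a metric space $\mathcal X$ with at most $3CL^\nu$ points,*
- *$\eta$-fair maps $h^\pm=h\pm\rho(\mathbf e_1-\mathbf e_2)$ from $\mathcal X$ to $\Delta_M$, and*
- *a linear map $\pi$ from $\mathbb R^M$ to a normed space, with $\|\pi(\mathbf e_1-\mathbf e_2)\|=1$.*

*For either target $h^*\in\{h^+,h^-\}$, put $u_f=\pi(f-h^*)$ and $U(f)=\max_x\|u_f(x)\|$. There is a functional $W\ge0$ with $W(h^*)=0$ such that all compatible $\gamma$-fair maps $f,g$ satisfy*
$$U(f)\le C\,(W(f)+\sigma),\tag{3}$$
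$$W(f)\le W(g)+C\Big(\sigma+\frac{U(f)+U(g)}L\Big).\tag{4}$$

**Proof of Theorem 4** Take $c_0$ small, and apply Lemma 1 with $L\ge2C^2$. Draw contexts uniformly, and let the true class be always $1$ or always $2$. For $\epsilon<2\rho$, the only $\epsilon$-optimal hypothesis $h^*$ is $h^+$ or $h^-$, respectively. The law of $(x_0,\bar y_0)$ is the same in both cases. So in one of them, $\|\pi(\bar y_0-h^*(x_0))\|\ge\rho$ with probability at least $1/2$. Fix that case.

Let $n$ be the learner's sample complexity. Divide time into blocks of length $K'=\lceil K/2\rceil$, and put $J=\lceil n/K'\rceil$ and $Q=3CL^\nu$. We claim that
$$J+1\ge\frac{e^{K'/Q}}{4Q}\qquad\text{or}\qquad\rho\le\sigma L\,e^{3C^2J/L}.\tag{5}$$

Suppose that the first inequality fails. By a union bound, with probability greater than $3/4$ each of the blocks $0,\dots,J$ contains every context. With positive probability this happens, the learner succeeds, and its first label has deviation at least $\rho$. Fix such a run.

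Let $f_j(x)$ be the label given to the first occurrence of $x$ in block $j$. Rounds in equal or adjacent blocks are at most $K$ apart. Hence $f_0,\dots,f_J$ is a ramp, with $U(f_0)\ge\rho$ and $f_J=h^*$.

Put $\theta=C^2/L\le1/2$ and $Y_j=W(f_j)+\sigma+\sigma L/(2C)$. Substituting (3) into (4) gives $Y_j\le Y_{j+1}+\theta(Y_j+Y_{j+1})$, so
$$Y_j\le\frac{1+\theta}{1-\theta}Y_{j+1}\le e^{3\theta}Y_{j+1}.$$
Since $Y_J\le\sigma L/C$ and $\rho\le U(f_0)\le CY_0$, this proves (5).

If $\sigma>0$, take $L=\lfloor\kappa/\gamma\rfloor$ and $J_0=\frac L{3C^2}\ln\frac{e\gamma}\sigma$. For small $c_0$ we have $J_0\ge4$. The second alternative in (5) gives $J\ge J_0$, because $\rho/L\ge e\gamma$. For large $c_1$ we have $K'\ge Q\ln(4QJ_0)$, so the first alternative gives $J+1\ge J_0$. Either way, $n>K'(J-1)\ge KJ_0/4$.

If $\sigma=0$, take $L=\lceil2C^2\rceil$. Then $Q$ is a constant and the second alternative is impossible. The first gives $n\ge e^{c_0K}$ for large $K$. ∎

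**Proof of Lemma 1** Both instances consist of *corners* and *patches*. A patch has points $a(n)$ and $b(n)$ indexed by $n\in\{0,\dots,L-1\}^\nu$. Let $\alpha_f$ and $\beta_f$ be the averages of $u_f(a(n))$ and $u_f(b(n))$ over $n$. Let $W(f)$ be the largest norm of any such average, over all patches. Write $\omega=\sigma+(U(f)+U(g))/L$.

***The $L_\infty$ instance.*** Let $C=M^2$, $\rho=1/(2M)$, $\kappa=1/(80M^3)$ and $\Lambda=1/(2M^2)$, and let $\pi$ be the identity. Contexts are points of $\mathbb R^M$ with the $L_\infty$ metric. Points of *type $a$* have coordinate mean $\eta/2$, and points of *type $b$* have mean $-\eta/2$. Consequently
$$h(x)=x+\big(1/M-\operatorname{mean}(x)\big)\mathbf 1$$
is $\eta$-fair.

The corners are $P_k=\Lambda(M\mathbf e_k-\mathbf 1)-\frac\eta2\mathbf 1$, of type $b$, and $-P_k$, of type $a$, for $k=1,\dots,M$. For a set $S$ of one or two coordinates, let
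$$w_S=\frac{M\eta}{M-2|S|}\,(2\cdot\mathbf 1_S-\mathbf 1).$$
Since $M\ge5$, this vector has mean $-\eta$ and norm at most $5\eta$, and its coordinates in $S$ equal its norm. For each ordered pair $i\ne j$ there is a patch, with $n$ indexed by the other $M-2$ coordinates:
$$a(n)=\frac{\Lambda M}2(\mathbf e_i-\mathbf e_j)+\frac\eta2\mathbf 1+\sum_{k\ne i,j}n_k\big(w_{\{k\}}-w_{\{i,j\}}\big),\qquad b(n)=a(n)+w_{\{i,j\}}.$$
As $10ML\eta\le\Lambda/4$, every context satisfies $\|h(x)-\mathbf 1/M\|\le\Lambda M=1/(2M)$. Thus $h^\pm$ take values in $\Delta_M$.

Call a pair $(a,b)$ of the corresponding types a *$k$-link* if $b_k-a_k=\|b-a\|$. For such a pair, $h_k(b)-h_k(a)=d(a,b)+\eta$. Compatibility therefore gives
$$u_f(b)_k-u_g(a)_k\le\sigma.\tag{6}$$
All deviations have coordinate sum zero. We repeatedly use the fact that a zero-sum vector whose coordinates are all at most $s$, or all at least $-s$, has norm at most $(M-1)s$.

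*Proof of (4).* In patch $(i,j)$, the pair $(a(n),b(n))$ is both an $i$-link and a $j$-link. For $k\ne i,j$, match $a(n)$ with $b(n+\mathbf e_k)$, taking indices modulo $L$. These are $k$-links, except possibly for the fraction $1/L$ that wrap around. Averaging (6) shows that all coordinates of $\beta_f-\alpha_g$ are at most $\omega$. Hence $\|\beta_f-\alpha_g\|\le M\omega$. The same holds with $f$ and $g$ exchanged, which gives (4).

*Proof of (3).* In patch $(i,j)$,
$$P_k-a(n)=\Lambda(M\mathbf e_k-\mathbf 1)-\tfrac{\Lambda M}2(\mathbf e_i-\mathbf e_j)+\zeta,$$
$$b(n)+P_k=\Lambda(M\mathbf e_k-\mathbf 1)+\tfrac{\Lambda M}2(\mathbf e_i-\mathbf e_j)+\zeta'.$$
Each error vector has equal $i$th and $j$th coordinates, and norm at most $10ML\eta\le\Lambda/4$. Apart from these errors:

- For $k\ne i,j$, coordinate $k$ is $\Lambda(M-1)$ in both lines, and the others have absolute value at most $\Lambda(M/2+1)$.
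- For $k=i$ in the first line and $k=j$ in the second, coordinates $i$ and $j$ equal $\Lambda(M/2-1)$, and the others equal $-\Lambda$.

In both cases the margin is $\Lambda(M/2-2)\ge\Lambda/2$, which absorbs the errors. So $(a(n),P_k)$ and $(-P_k,b(n))$ are $k$-links for $k\ne i,j$. The pairs $(a(n),P_i)$ and $(-P_j,b(n))$ are both $i$-links and $j$-links.

It follows that, for every $k$, each corner has $k$-links to all points of the opposite type in some patch. Averaging (6) with $g=f$ bounds its deviation by $(M-1)(W(f)+\sigma)$. Likewise, for every $k$, each patch point has a $k$-link to a corner. Its deviation is therefore at most $M^2(W(f)+\sigma)$.

***The total variation instance.*** Let $C=56$, $\rho=\Lambda=1/28$ and $\kappa=1/168$. Each context $x$ will have a position $p(x)\in[-\Lambda,\Lambda]^7$, and $\mathbb R^7$ carries the $L_1$ norm. For $k=1,\dots,7$, set
$$h_{2k-1}=\tfrac1{14}+p_k,\qquad h_{2k}=\tfrac1{14}-p_k,\qquad\pi(z)_k=\tfrac12(z_{2k-1}-z_{2k}).$$
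The other coordinates of $h$ are zero. Then $h^\pm$ take values in $\Delta_M$, and $\pi h=p$. The map $\pi$ is nonexpansive from total variation to $L_1$, and is isometric on the range of $h$.

Identify the seven coordinates with the nonzero vectors of $\mathbb F_2^3$. A *line* is a set of three of them that sum to zero. There are seven lines, any two meet, and each coordinate lies on three. For $\phi\in\mathbb F_2^3$, let $\chi^\phi_k=(-1)^{\phi\cdot k}$. Write $v_A$ for $v$ with its coordinates outside $A$ set to zero.

For a line $A$, let $T_A=\{t_0,\dots,t_3\}$ consist of the sign vectors supported on $A$ whose three signs have product $1$. Each equals $\chi^\phi_A$ for exactly two values of $\phi$, and these two vectors $\chi^\phi$ are opposite outside $A$. Any two members of $T_A$ agree in some coordinate of $A$. The members sum to zero, and $T_A\cup-T_A$ contains every sign pattern on $A$. Hence
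$$\|v_A\|=\max_{t\in T_A}|\langle t,v\rangle|\le3\max_{t\in T_A}\langle t,v\rangle.\tag{7}$$

There are sixteen corners, at positions $\pm\Lambda\chi^\psi$. For each pair $(A,\phi)$ there is a patch with
$$p(a(n))=\Lambda\chi^\phi_{A^c}+\eta\sum_{m=1}^3n_m(t_m-t_0),\qquad p(b(n))=p(a(n))+\eta t_0 .$$
Its coordinates in $A$ have absolute value at most $\Lambda-\eta$. Link $a(n)$ to $b(n)$, to each $b(n+\mathbf e_m)$ that exists, and to all eight corners $\Lambda\chi^\psi$. Link $b(n)$ to all eight corners $-\Lambda\chi^\psi$. Give a link $xx'$ the weight $\|p(x)-p(x')\|-\eta\ge0$. Let $d$ be the shortest-path metric, identifying points at distance zero when $\eta=0$. There are at most $128L^3$ contexts.

*Fairness.* Any two links leaving the same point move some common coordinate in the same direction, each by at least $\eta$. At a patch point this holds because their sign patterns on $A$ both lie in $T_A$ or both lie in $-T_A$. At a corner it holds because each link moves all coordinates of a line towards zero, and any two lines meet. Pairing consecutive links, a path with link lengths $\ell_1,\dots,\ell_m$ in $L_1$ has displacement at most
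$$\sum_i\ell_i-2\eta\lfloor m/2\rfloor\le\sum_i(\ell_i-\eta)+\eta .$$
So $h$ is $\eta$-fair.

For a link $xx'$, put $\xi=p(x')-p(x)$ and $v=u_f(x')-u_g(x)$. Compatibility gives
$$\|\xi+v\|\le\|\xi\|+\sigma.\tag{8}$$
If $\xi$ is supported on $A$ and $t$ is a sign vector on $A$ with $\langle t,\xi\rangle=\|\xi\|$, this implies
$$G_t(v):=\langle t,v\rangle+\|v_{A^c}\|\le\sigma.\tag{9}$$
The function $G_t$ is convex and 1-Lipschitz.

*Proof of (4).* Match $a(n)$ with $b(n)$, or with $b(n+\mathbf e_m)$ modulo $L$. Averaging (9) gives $G_t(\beta_f-\alpha_g)\le\omega$ for all $t\in T_A$. By (7), $\|\beta_f-\alpha_g\|\le3\omega$. Exchanging $f$ and $g$ gives (4).

*Proof of (3).* Take $g=f$, and write $u=u_f$ and $Z=W(f)+\sigma$. For each line $A$, a corner $y$ is linked to all $a(n)$, or to all $b(n)$, of a patch on $A$ that agrees with $p(y)$ outside $A$. Averaging (9) gives $\|u(y)_{A^c}\|-\|u(y)_A\|\le Z$. Each coordinate lies off four lines and on three, so summing over the lines gives $\|u(y)\|\le7Z$.

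Now let $a$ be a point $a(n)$ of patch $(A,\phi)$, and put $v=u(a)$. By (8), each corner $y$ linked to $a$ satisfies
$$\|p(y)-p(a)-v\|\le\|p(y)-p(a)\|+8Z.\tag{10}$$
Given $t\in T_A$, add (10) for the two corners $\Lambda\chi^\psi$ with $\chi^\psi_A=t$. In each coordinate outside $A$, their distances to $p(a)$ sum to $2\Lambda$, which no shift can reduce. Hence $\langle t,-v\rangle\le8Z$, and (7) gives $\|v_A\|\le24Z$. For the corner $\Lambda\chi^\phi$, (10) gives $\|v_{A^c}\|\le8Z+\|v_A\|\le32Z$. Thus $\|v\|\le56Z$. The same argument with $-T_A$ and the corners $-\Lambda\chi^\psi$ handles the points $b(n)$. ∎

## 5 Extensions and Discussion

**Predictions during training** Our algorithms use a fixed predictor for the first $N$ rounds. For real labels this is needed only to obtain the constant $\bar r$. After an arbitrary consistent history, the chain in Theorem 1 still gives $j\gamma<1$. So unmodified CFTL follows its final hypothesis within $K(\lceil1/\gamma\rceil-1)$ rounds, for every $\eta\le\gamma$.

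**Discounted consistency** Heidari and Krause [2018] also ask about constraints that fade with time. Let rounds $k$ apart have tolerance $\gamma_k$, where $\eta\le\gamma_1\le\gamma_2\le\cdots$ and $\gamma_1>0$. Let $\Gamma(n)$ be the minimum of $\sum_i\gamma_{k_i}$ over positive integers with $\sum_ik_i=n$. This is nondecreasing in $n$.

For real labels, the chain in Theorem 1 shows that $\bar y_t\ne h^*(x_t)$ with $t\ge N$ forces $\Gamma(t-N+1)<\bar r$. The delay is therefore at most $\sup\{n\ge0:\Gamma(n)<\bar r\}$. This is exact for the two constant hypotheses, because a repeated context forces $|\bar y_n-\bar y_0|\le\Gamma(n)$.

**Limitations** Theorem 2 and the universal bound $K(\lceil1/(2\gamma)\rceil-1)$ need only evaluations of $h^*$ and $d$. The class-dependent bound in Theorem 1 uses extrema over $\mathcal H$, and Theorem 3 uses infima over $\mathcal X$. We do not claim that these are efficiently computable. Theorem 4 requires windows long enough to contain all contexts of the instance, and its constants are not optimized.

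## 6 Conclusion

For real labels, approximate fairness of the hypotheses adds nothing to the worst-case price of consistency. For distributions over enough classes, it costs a logarithmic factor when $\eta<\gamma$ and an exponential delay when $\eta=\gamma$. Two questions remain:

- *Short windows:* What is the optimal multi-class delay when $K$ is below the range of Theorem 4?
- *Total variation:* Under $L_\infty$ the exponential delay first appears at five classes. Under total variation it appears by fourteen, and the exact threshold is open.

## References

[Alonso *et al.*, 1992] L. Alonso, A. S. Goldstein, and E. M. Reingold. "Lion and man": Upper and lower bounds. *ORSA Journal on Computing*, 4(4), 1992.

[Bechavod *et al.*, 2020] Y. Bechavod, C. Jung, and Z. S. Wu. Metric-free individual fairness in online learning. *arXiv:2002.05474*, 2020.

[Brightwell and Winkler, 2000] G. R. Brightwell and P. Winkler. Gibbs measures and dismantlable graphs. *Journal of Combinatorial Theory, Series B*, 78, 2000.

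[Cohen *et al.*, 2025] M. C. Cohen, S. Miao, and Y. Wang. Dynamic pricing with fairness constraints. *Operations Research*, 2025.

[Dwork *et al.*, 2012] C. Dwork, M. Hardt, T. Pitassi, O. Reingold, and R. Zemel. Fairness through awareness. In *ITCS*, pages 214–226, 2012.

[Gupta and Kamble, 2021] S. Gupta and V. Kamble. Individual fairness in hindsight. *Journal of Machine Learning Research*, 22, 2021.

[Heidari and Krause, 2018] H. Heidari and A. Krause. Preventing disparate treatment in sequential decision making. In *IJCAI*, pages 2248–2254, 2018.

[Hosseini *et al.*, 2026] S. M. H. Hosseini, Y. Abbasi-Yadkori, and S. Vakili. Linear bandits under exact sliding-window constraints. *arXiv:2610.08745*, 2026.

[McShane, 1934] E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40, 1934.
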